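# The Price of Dropping Inter-client Contrast: Sharp Guarantees for Federated Spectral Contrastive Learning over Non-i.i.d. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSC shares correlation matrices so that clients jointly minimize the centralized spectral contrastive (SC) objective. Federated averaging (FedAvg) minimizes a different objective, as does FedSC with the enlarged intra-client coefficient used in its experiments. We ask how well these objectives can be optimized. For a linear head of width $H$, the centralized problem is an eigenproblem. Without inter-client contrast, the best polynomial-time approximation ratio is exactly $\rho_H=H/(2H+1)$, unless P = NP. The worst-case ratio of a local optimum is exactly $\rho_H^2$. We also determine the exact worst-case fraction of the centralized optimum retained by FedAvg's local optima, at every level of heterogeneity. Training through a random projection raises the local guarantee to $\rho_H-\epsilon$, with only weights shared. For large widths, exceeding $1/2+\epsilon$ is NP-hard already for a constant number of clients.

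## 1. Introduction

The SC objective (HaoChen et al., 2021) aligns views of the same sample and decorrelates views of different samples. In federated self-supervised learning (FedSSL), most pairs of samples lie on different clients, and FedAvg never contrasts them. Jing et al. (2024) restore this *inter-client contrast* in FedSC by sharing correlation matrices. They bound the gradient norm of the global objective under FedSC, and argue that FedAvg has an error floor.

This describes the missing contrast as a bias. It does not say whether the biased objective can itself be optimized. The question also concerns FedSC. With $J$ equally weighted clients, its analysis gives intra-client contrast the coefficient $\alpha=1/J$, whereas its implementation lowers $\alpha$ from $1$ to $0.2$ regardless of $J$. Hence we ask: *how much of the optimum is lost to computation when inter-client contrast is dropped or underweighted?*

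We answer this for a linear head on arbitrary fixed features. An encoder is scored by how far it lowers the objective below that of the zero encoder. Table 1 summarizes the answer.

**Table 1.** Worst-case ratios over all data and numbers of clients, with $\rho_H=H/(2H+1)$. Each ratio refers to the method's own objective; the last row uses that of FedAvg+SC.

| | Shared besides weights | Worst local optimum | Best in polynomial time |
|---|---|---|---|
| FedSC, $\alpha=1/J$ | correlation matrices | $1$ | $1$ |
| FedSC, $\alpha$ fixed | correlation matrices | $\rho_H^2$ | $\rho_H$ |
| FedAvg+SC | nothing | $\rho_H^2$ | $\rho_H$ |
| FedAvg+RP (Sec. 5) | nothing | at least $\rho_H-\epsilon$ | $\rho_H$ |

**Contribution.** Our results are as follows.

- We prove that every second-order stationary point attains the ratio $\rho_H^2$, and that this is sharp even for gradient flow from a random start.
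- We prove that for FedAvg such a point retains a fraction $\rho_H^2/(1+h/2)$ of the *centralized* optimum, where $h$ measures heterogeneity. This is sharp for all $H$ and $h$.
- We propose FedAvg with a random projection (RP), whose second-order stationary points all attain $\rho_H-\epsilon$.
- We prove matching NP-hardness for every fixed width, and asymptotically matching NP-hardness for a constant number of clients.

## 2. Related Works

**Federated self-supervised learning.** Wang et al. (2023) and Chen et al. (2026) study the robustness of decentralized SSL to non-i.i.d. data. The linear model of Wang et al. has a data-independent quartic term, so the effect studied here does not arise in it. Yan et al. (2025) show that finding local optima of triplet-based contrastive objectives is hard. We know of no earlier approximation ratio for FedAvg+SC.

**Weighted low-rank approximation.** For one-hot features, our problem is a weighted low-rank approximation. That problem is NP-hard in general (Gillis & Glineur, 2011), but their inverse-polynomial gap determines no approximation threshold.

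**Grothendieck problems.** The closest results concern maximizing a quadratic form over the $\ell_p$ ball (Kindler, Naor & Schechtman, 2010; Guruswami et al., 2016). Their threshold for $p=4$ is $\sqrt3$. Our value $\rho_1=1/3$ is essentially this result, and we claim no novelty for it. Bandeira, Kennedy & Singer (2016) and Briët, Regev & Saket (2015) treat matrix versions with orthogonality constraints. We follow this literature in using Gaussian rounding and Label Cover. The new points are the threshold at every width, the exact local ratios, and tight hardness with boundedly many quartic terms.

**Borrowed techniques.** Testing a Hessian along a randomized copy of the optimum follows Mei et al. (2017). Our set system is a variant of Feige's (1998) partition systems. Appendix D uses a quantum expander obtained from a Cayley expander, as in Harrow (2008). The squared-trace penalty in Sec. 5 resembles the one induced by dropout (Cavazza et al., 2018).

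## 3. Preliminaries: The SC Objective with a Linear Head

Let $\phi(x)\in\mathbb R^d$ be fixed features and let $z(x)=W^T\phi(x)$, with $W\in\mathbb R^{d\times H}$. One-hot features give unrestricted encoders on a finite augmentation graph. For a positive pair $(x,x^+)$ on client $j\in[J]$, where $J\ge2$, define
$$\Sigma_j=\mathsf E[\phi(x)\phi(x)^T],\qquad A_j=\mathsf E[\phi(x)\phi(x^+)^T].$$
Then $0\preceq A_j\preceq\Sigma_j$. Every such family occurs: take samples with second moment $A_j$ and add centered augmentation noise of covariance $\Sigma_j-A_j$. An *instance* consists of these matrices and $H$. In complexity statements, all inputs are rational.

Let $\Sigma_0$ and $A$ be the averages of the $\Sigma_j$ and the $A_j$. The correlation matrices are $R_j(W)=W^T\Sigma_jW$ for $0\le j\le J$. Throughout, $\|\cdot\|$ denotes the Frobenius norm of a matrix. The global SC objective is $-\frac12G^{SC}$, where
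$$G^{SC}(W)=2\,Tr\{W^TAW\}-\|R_0(W)\|^2 .$$
After whitening $\Sigma_0$, this equals $\|A\|^2-\|A-WW^T\|^2$. It is classical that its maximum $\mathrm{OPT}^{SC}$ is given by an eigendecomposition and that all its local maxima are global.

## 4. Problem Formulation

The local objective implemented by Jing et al. (2024, Appendix C) is
$$-Tr\{W^TA_jW\}+\frac\alpha2\|R_j\|^2+(1-\alpha)Tr\{R_j\bar R_{-j}\},$$
where $\bar R_{-j}$, the average correlation matrix of the other clients, is not differentiated. Taking $\alpha=1$ gives FedAvg+SC. We assume $\alpha\in[1/J,1]$ and set
$$\lambda=\frac{\alpha J-1}{J-1}\in[0,1],\qquad w_0=1-\lambda,\qquad w_1=\dots=w_J=\frac\lambda J.$$
When $\bar R_{-j}$ is current, $\alpha R_j+(1-\alpha)\bar R_{-j}=\lambda R_j+(1-\lambda)R_0$. The averaged local gradient is therefore $-\frac12\nabla G_\alpha$, where
$$G_\alpha(W)=2\,Tr\{W^TAW\}-Q_\alpha(W),$$
$$Q_\alpha=\sum_{j=0}^Jw_j\|R_j\|^2=\|R_0\|^2+\frac\lambda J\sum_{j=1}^J\|R_j-R_0\|^2.\tag{1}$$
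Our problem is to approximate $\mathrm{OPT}_\alpha=\max_WG_\alpha(W)$. Note that $G_{1/J}=G^{SC}$.

A *second-order stationary point* (SOSP) has zero gradient and negative semidefinite Hessian. Every local maximizer is one. Gradient flow on $G_\alpha$ describes training with full participation, exact gradients and vanishing step size.

## 5. FedAvg+RP: Training Through a Random Projection

Let $V\in\mathbb R^{d\times n}$ with $n\ge H$, and let $\Xi\in\mathbb R^{n\times H}$ have independent $\mathcal N(0,1/H)$ entries. Gaussian fourth moments give
$$\tilde G_\alpha(V):=\mathsf E\,G_\alpha(V\Xi)=2\,Tr\{V^TAV\}-\tilde Q_\alpha(V),$$
$$\tilde Q_\alpha(V)=\sum_{j=0}^Jw_j\Big[\Big(1+\frac1H\Big)\|R_j(V)\|^2+\frac1H\big(Tr\,R_j(V)\big)^2\Big].\tag{2}$$
For $\alpha=1$ this is an average of local terms, which suggests the following method.

**Algorithm 1 (FedAvg+RP).**

1. Run FedAvg on $V$ with local objectives $-Tr\{V^TA_jV\}+\frac{H+1}{2H}\|R_j(V)\|^2+\frac1{2H}(Tr\,R_j(V))^2$.
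2. Draw $\Xi$ and return $W=V\Xi$.

## 6. Theoretical Analysis

We first analyze the local optima of $G_\alpha$, then FedAvg+RP, and finally arbitrary polynomial-time algorithms. Complete proofs are in the appendices.

### 6.1 Quality of Local Optima

Suppose $\mathrm{OPT}^{SC}>0$ and fix a centralized optimum $V$. Its *heterogeneity* is
$$h=\frac{\frac1J\sum_{j=1}^J\|R_j(V)-R_0(V)\|^2}{\|R_0(V)\|^2}\in[0,J-1].$$

**Theorem 6.1.** *Every SOSP $W$ of $G_\alpha$ satisfies*
$$\text{(a)}\ \ G_\alpha(W)\ge\rho_H^2\,\mathrm{OPT}_\alpha,\qquad\qquad\text{(b)}\ \ G^{SC}(W)\ge\frac{\rho_H^2}{1+\lambda h/2}\,\mathrm{OPT}^{SC}.$$

**Theorem 6.2.** *Fix $H\ge1$ and $\epsilon>0$.*

*(a) For every $\alpha\in(0,1]$, there is an instance and a local maximizer $W$ of $G_\alpha$ with $G_\alpha(W)<(\rho_H^2+\epsilon)\mathrm{OPT}_\alpha$.*

*(b) For every $h\ge0$, there is an instance of heterogeneity $h$ and a local maximizer $W$ of $G_1$ with $G^{SC}(W)<\big(\frac{\rho_H^2}{1+h/2}+\epsilon\big)\mathrm{OPT}^{SC}$.*

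*The instances can be chosen so that, with probability at least $1-\epsilon$, gradient flow from a standard Gaussian initialization satisfies the same inequality at all large times.*

The factor $1/(1+h/2)$ reflects the bias of FedAvg. The factor $\rho_H^2\in[1/9,1/4)$ remains even at $h=0$, where the centralized optimum also maximizes $G_1$. In our example with $h=0$, the gradient of the *global* objective vanishes at the bad point. A criterion based on gradient norm cannot detect this loss.

### 6.2 Guarantee for FedAvg+RP

**Theorem 6.3.** *(a) Every SOSP $V\in\mathbb R^{d\times n}$ of $\tilde G_\alpha$ satisfies*
$$\mathsf E\,G_\alpha(V\Xi)\ge\rho_H\Big(1+\frac{H+1}n\Big)^{-2}\mathrm{OPT}_\alpha .$$

*(b) For every $\epsilon>0$, a deterministic polynomial-time algorithm finds $W$ with $G_\alpha(W)\ge(\rho_H-\epsilon)\mathrm{OPT}_\alpha$.*

Thus a training width $n=\mathcal O(H/\epsilon)$ suffices, independently of $d$, $J$ and the heterogeneity.

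### 6.3 Optimality

**Theorem 6.4.** *Let $\epsilon>0$.*

*(a) For every fixed $H\ge1$ and $\alpha\in(0,1]$, it is NP-hard to approximate $\mathrm{OPT}_\alpha$ with ratio $\rho_H+\epsilon$.*

*(b) There is $C_\epsilon$ such that, for every fixed $J$ and $\alpha$ with $\alpha J\ge C_\epsilon$, the ratio $\frac12+\epsilon$ is NP-hard when $H$ is part of the input.*

*(c) For every sufficiently large fixed $J$ and every fixed $\alpha\in(1/J,1]$, some constant ratio below $1$ is NP-hard when $H$ is part of the input.*

Part (b) matches Theorem 6.3 because $\rho_H\to1/2$. By part (c), for large $J$ the coefficient $1/J$ is the only one in $[1/J,1]$ that admits an approximation scheme, unless P = NP.

#### 6.3.1 Sketch of Proof

Suppose that clients see two blocks of features with random relative orientation. Using both blocks creates a cross term that averages to zero in $R_0$ but is penalized in each $R_j$. This multiplies the interaction between the blocks by $2+1/H$, which is the source of $\rho_H$.

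For hardness, the blocks are sets, and a perfect solution is an exact cover. We show that it is hard to do better than making the sets collide as if they were independent. A direct encoding needs separate clients for each element. To keep $J$ constant, we place different elements in different output coordinates, and use an expander to simulate independent orientations of all the blocks.

## 7. Conclusion

Inter-client contrast removes a bias, and it also makes the SC objective tractable. Without it, local optimization guarantees exactly $\rho_H^2$, the polynomial-time threshold is $\rho_H$, and a random projection closes the gap between them.

These are worst-case results for linear heads, and they give no convergence rate for stochastic local updates. The constant in Theorem 6.4(b) is large. The positive results cover unrestricted encoders, for which the sharp constants remain open.

## A. Proofs of Theorems 6.1 and 6.3

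### A.1 Lemmas

Let $o$ be a uniformly random $n\times n$ signed permutation matrix. It has the same law as $-o$, and $\mathsf E\,o_{pq}o_{rs}=\delta_{pr}\delta_{qs}/n$. Hence
$$\mathsf E\,oNo^T=\frac{Tr\,N}nI,\qquad\mathsf E\,oNo=\frac{N^T}n,\qquad\mathsf E\,(Tr\{No\})^2=\frac{\|N\|^2}n.\tag{3}$$
In particular, for $H\times H$ matrices $W_1,W_2$ with $P_i=W_i^TW_i$,
$$\mathsf E\|W_1^ToW_2+W_2^To^TW_1\|^2=\frac2H\big(Tr\,P_1\,Tr\,P_2+\langle P_1,P_2\rangle\big).\tag{4}$$

**Lemma A.1.** *Let $q(W)=\sum_{j=0}^Jw_j[\beta\|R_j(W)\|^2+\gamma(Tr\,R_j(W))^2]$ on $\mathbb R^{d\times n}$, and let $W$ be a SOSP of $F(W)=2Tr\{W^TAW\}-q(W)$. Then $F(W)=Tr\{W^TAW\}=q(W)$, and every $V\in\mathbb R^{d\times n}$ satisfies*
$$Tr\{V^TAV\}\le\sum_{j=0}^Jw_j\Big[\Big(\beta+\frac{\beta+2\gamma}n\Big)\|W^T\Sigma_jV\|^2+\Big(\gamma+\frac\beta n\Big)Tr\,R_j(W)\,Tr\,R_j(V)\Big].$$

*Proof.* Differentiating $F(tW)$ at $t=1$ gives the equalities. Put $C_j=W^T\Sigma_jV$. The coefficient of $t^2$ in $F(W+tV)$ is nonpositive, so
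$$Tr\{V^TAV\}\le\sum_jw_j\Big[\frac\beta2\|C_j+C_j^T\|^2+\beta\langle R_j(W),R_j(V)\rangle+2\gamma(Tr\,C_j)^2+\gamma\,Tr\,R_j(W)\,Tr\,R_j(V)\Big].$$
Replace $V$ by $Vo$ and average using (3). ∎

The quantity $\|W^T\Sigma_jV\|^2$ is the inner product of $\Sigma_j^{1/2}WW^T\Sigma_j^{1/2}$ and $\Sigma_j^{1/2}VV^T\Sigma_j^{1/2}$. By von Neumann's trace inequality,
$$\|W^T\Sigma_jV\|^2\le\langle\mathrm{eig}\,R_j(W),\mathrm{eig}\,R_j(V)\rangle\le\|R_j(W)\|\,\|R_j(V)\|,\tag{5}$$
where $\mathrm{eig}$ lists the eigenvalues in decreasing order.

### A.2 Proof of Theorem 6.1

Let $t_j=Tr\,R_j(W)/\sqrt H$, and let $r_j$ be the norm of the traceless part of $R_j(W)$. Then $\|R_j(W)\|^2=t_j^2+r_j^2$. For $V\in\mathbb R^{d\times H}$, define $t_j',r_j'$ likewise.

Splitting the eigenvalue vectors in (5) into constant and centered parts gives $\|W^T\Sigma_jV\|^2\le t_jt_j'+r_jr_j'$. Apply Lemma A.1 with $(\beta,\gamma,n)=(1,0,H)$. Since $\frac{H+1}{2H+1}\le\frac23$,
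$$\rho_H\,Tr\{V^TAV\}\le\sum_{j=0}^Jw_j\Big(t_jt_j'+\frac23r_jr_j'\Big).\tag{6}$$

(a) Let $V$ maximize $G_\alpha$. By Cauchy–Schwarz and the equalities in Lemma A.1,
$$\rho_H\mathrm{OPT}_\alpha\le\sqrt{Q_\alpha(W)Q_\alpha(V)}=\sqrt{G_\alpha(W)\,\mathrm{OPT}_\alpha}.$$

(b) Let $V$ be the centralized optimum, so that $Tr\{V^TAV\}=\|R_0(V)\|^2=\mathrm{OPT}^{SC}$. Take variances and covariances over a uniform $j\in[J]$. As $t_0$ is the mean of $t_1,\dots,t_J$, we have $\sum_jw_jt_jt_j'=t_0t_0'+\lambda\,\mathsf{Cov}(t,t')$. Cauchy–Schwarz in (6) gives
$$(\rho_H\mathrm{OPT}^{SC})^2\le\Big[t_0^2+2\lambda\mathsf{Var}\,t+\sum_jw_jr_j^2\Big]\Big[t_0'^2+\frac\lambda2\mathsf{Var}\,t'+\frac49\sum_jw_jr_j'^2\Big].$$
By convexity, $r_0^2\le\sum_jw_jr_j^2$. The first bracket is therefore at most $2Q_\alpha(W)-\|R_0(W)\|^2=G^{SC}(W)$. Since $\frac49<\frac12$, the second is at most
$$\tfrac12\big(Q_\alpha(V)+\|R_0(V)\|^2\big)=(1+\lambda h/2)\,\mathrm{OPT}^{SC}.\qquad∎$$

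### A.3 Proof of Theorem 6.3

Let $U$ be a maximizer of $G_\alpha$, padded with zero columns. Each $R_j(U)$ has rank at most $H$, so $(Tr\,R_j(U))^2\le H\|R_j(U)\|^2$. Thus
$$Tr\{U^TAU\}=\mathrm{OPT}_\alpha,\qquad\tilde Q_\alpha(U)\le\mathrm{OPT}_\alpha/\rho_H.\tag{7}$$

(a) Use Lemma A.1 with $\beta=1+1/H$ and $\gamma=1/H$. Both $(\beta+2\gamma)/\beta$ and $\beta/\gamma$ are at most $H+1$. By (5) and Cauchy–Schwarz,
$$\mathrm{OPT}_\alpha\le\Big(1+\frac{H+1}n\Big)\sqrt{\tilde Q_\alpha(V)\tilde Q_\alpha(U)}.$$
Combine this with (7) and $\tilde Q_\alpha(V)=\tilde G_\alpha(V)$.

(b) By (2), $\tilde G_\alpha$ is a concave quadratic function of $M=VV^T\succeq0$. By (7), its value at $M=\rho_HUU^T$ is at least $\rho_H\mathrm{OPT}_\alpha$.

Restrict $M$ to the range of $\Sigma_0$. Since $\tilde Q_\alpha\ge\|\Sigma_0^{1/2}M\Sigma_0^{1/2}\|^2$, the maximizers have norm at most $2^{\mathrm{poly}}$ in the input length. Unless $A=0$, using a single feature shows that $\mathrm{OPT}_\alpha\ge2^{-\mathrm{poly}}$. The ellipsoid method therefore maximizes $\tilde G_\alpha$ to any fixed relative error in polynomial time.

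Factor the solution as $VV^T$, and give $\Xi$ four-wise independent uniform entries $\pm H^{-1/2}$. For symmetric $X$, this lowers $\mathsf E\|\Xi^TX\Xi\|^2$ from its Gaussian value by $\frac2H\sum_iX_{ii}^2$. Hence $\mathsf E\,G_\alpha(V\Xi)\ge\tilde G_\alpha(V)$. Such a sample space has polynomial size, and we return its best point. Square roots are needed only to polynomially many bits. ∎

## B. Proof of Theorem 6.2

**Construction.** Take $d=2H$. Split $W$ into square blocks $W_1,W_2$, and put $P_i=W_i^TW_i$. Let $(f,g)$ be uniform on a finite list of pairs, each either positive in both entries or equal to $(0,0)$, with $\mathsf Ef=\mathsf Eg=1$. Fix $\tau\in(0,1)$. For each pair in the list and each $H\times H$ signed permutation $o$, create a client with
$$\Sigma_j=\begin{pmatrix}fI&\tau\sqrt{fg}\,o\\ \tau\sqrt{fg}\,o^T&gI\end{pmatrix}.$$
Then $\Sigma_0=I$. Write $\kappa_{fg}=1-\lambda+\lambda\mathsf E[fg]$, and define $\kappa_{ff},\kappa_{gg}$ likewise. Set
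$$A=\mathrm{diag}(\kappa_{ff}I,\,cI),\qquad 0<c<c^*:=\kappa_{fg}+\lambda\tau^2(1+1/H)\,\mathsf E[fg].$$
Every nonzero $\Sigma_j$ is positive definite, so a small multiple $\eta A$ is realizable with $0\preceq A_j\preceq\Sigma_j$. Passing to $\eta A$ scales $W$ by $\sqrt\eta$ and all values by $\eta^2$. We may therefore compute with $A$.

By (4),
$$Q_\alpha=\kappa_{ff}\|P_1\|^2+2\kappa_{fg}\langle P_1,P_2\rangle+\kappa_{gg}\|P_2\|^2+\frac{2\lambda\tau^2\mathsf E[fg]}H\big(Tr\,P_1\,Tr\,P_2+\langle P_1,P_2\rangle\big).$$
Since $P_2\succeq0$, as $(P_1,P_2)\to(I,0)$ we get
$$G_\alpha=\kappa_{ff}\big(H-\|P_1-I\|^2\big)-2\big(c^*-c+o(1)\big)Tr\,P_2 .$$
So $G_\alpha=\kappa_{ff}H$ on the compact set $\mathcal Z=\{P_1=I,\ P_2=0\}$, and it is strictly smaller at all other nearby points.

**Part (a).** Let $f=g$ equal $T$ with probability $1/T$, and $0$ otherwise. All three $\kappa$'s equal $\kappa=1-\lambda+\lambda T$. The choice $P_1=0$, $P_2=(c/\kappa)I$ has value $c^2H/\kappa$, so the ratio on $\mathcal Z$ is at most $(\kappa/c)^2$. Let $T\to\infty$, so that $\lambda\to\alpha$, and let $\tau\to1$ and $c/c^*\to1$. Then $c/\kappa\to2+1/H$.

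**Part (b).** Here $\lambda=1$. Take $g>0$ with variance $h$, and $f=(1+g)/2$. Then $\kappa_{ff}=1+h/4$ and $\kappa_{fg}=1+h/2$. We can take $c$ arbitrarily close to $(1+h/2)/\rho_H$, which exceeds $\kappa_{ff}$.

The centralized optima are then exactly the points with $P_1=0$ and $P_2=cI$. They have value $c^2H$ and $R_j=gcI$, so their heterogeneity is $h$. On $\mathcal Z$ we have $G^{SC}=(2\kappa_{ff}-1)H=(1+h/2)H$, which gives the stated ratio. Also $\nabla G^{SC}=4(\kappa_{ff}-1)W$ on $\mathcal Z$, which vanishes when $h=0$.

**Gradient flow.** Multiply the second block of features by $\sigma>0$. This is a reparametrization and changes no ratio. In the old coordinates, the flow becomes
$$\dot W_1=\nabla_1G_\alpha,\qquad\dot W_2=\sigma^2\nabla_2G_\alpha,$$
started at $(N_1,\sigma N_2)$ with Gaussian $N_1,N_2$. At $\sigma=0$ it reads $W_2=0$ and $\dot W_1=4\kappa_{ff}W_1(I-P_1)$. This converges to $\mathcal Z$ whenever $N_1$ is invertible.

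Choose a compact neighborhood $\mathcal N$ of $\mathcal Z$ on which the desired inequality holds and with $\max_{\partial\mathcal N}G_\alpha<\kappa_{ff}H$. By continuous dependence on $\sigma$, almost surely the trajectory for every small enough $\sigma$ reaches a point of $\mathcal N$ with value above this maximum. It cannot leave $\mathcal N$ afterwards, because $G_\alpha$ is nondecreasing along the flow. The probability of being trapped thus tends to $1$ as $\sigma\to0$. ∎

## C. Proof of Theorem 6.4(a)

In Appendices C and D, $\epsilon$ is an auxiliary constant, chosen small in terms of the accuracy in the theorem.

### C.1 Lemmas

We use the following standard consequence of the PCP theorem and parallel repetition (Raz, 1998; see Feige, 1998, for regularity).

**Label Cover.** An instance is a simple biregular bipartite graph with a map $\pi_{vu}:[L]\to[L']$ on each edge $(v,u)$. Labels $i$ at $v$ and $\ell$ at $u$ satisfy the edge if $\pi_{vu}(i)=\ell$. For every $\delta>0$, it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\delta$ can. This holds with $L$, $L'$ and the degrees bounded in terms of $\delta$.

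Let $S_1,\dots,S_m$ be subsets of a finite set $\Omega$ with uniform measure $\mu$. For $x\in\mathbb R_{\ge0}^m$, define
$$y(x)=\sum_a\mu(S_a)x_a,\qquad\mathrm{dg}(x)=\sum_a\mu(S_a)x_a^2,\qquad\mathrm{off}(x)=\sum_{a\ne b}\mu(S_a\cap S_b)x_ax_b .$$

**Lemma C.1.** *For every $\epsilon\in(0,1)$ there is $K$ such that the following cases are NP-hard to distinguish, for sets of a common size $s\le K$ with each element in at most $K$ sets.*

- *YES: some subfamily partitions $\Omega$.*
- *NO: $\mathrm{off}(x)+\epsilon\,\mathrm{dg}(x)\ge(1-\epsilon)\,y(x)^2$ for all $x\ge0$.*

*Proof.* Start from Label Cover with $\delta=\epsilon^3$. Let $\Omega$ consist of the pairs $(u,\psi)$, where $\psi$ maps $[L']$ to the neighbors of $u$. Put
$$S_{v,i}=\{(u,\psi):u\sim v,\ \psi(\pi_{vu}(i))=v\}.$$
The size bounds follow from biregularity. Given a satisfying labeling $(i_v,\ell_u)$, the element $(u,\psi)$ lies in $S_{v,i_v}$ exactly when $v=\psi(\ell_u)$. These sets therefore partition $\Omega$.

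In the other case, fix $x\ge0$ and put $X_v=\sum_ix_{v,i}$. Fix $u$, and let $\mathsf E_v$ average over its neighbors. Define
$$\xi_{v\ell}=\sum_{i:\,\pi_{vu}(i)=\ell}x_{v,i},\qquad y_\ell=\mathsf E_v\xi_{v\ell},\qquad Y_u=\sum_\ell y_\ell=\mathsf E_vX_v,$$
$$Z_u=\sum_\ell\mathsf E_v\xi_{v\ell}^2,\qquad p_u=\max_\ell\mathsf E_v[\xi_{v\ell}/X_v],$$
with $0/0=0$. Label each $v$ randomly in proportion to $x_{v,\cdot}$, and each $u$ by a label attaining $p_u$. Soundness gives $\mathsf E_up_u\le\delta$.

The sets containing $(u,\psi)$ split into groups according to $\ell=\pi_{vu}(i)$. The groups have total weights $\xi_{\psi(\ell)\ell}$, which are independent for uniform $\psi$. In particular, $y(x)=\mathsf E_uY_u$.

Let $F_u$ be $\mathrm{off}(x)+\epsilon\,\mathrm{dg}(x)$ computed with $\mu$ conditioned on $u$. Separating pairs in different groups from pairs in the same group gives
$$F_u\ge Y_u^2-\sum_\ell y_\ell^2+\epsilon Z_u\ge\epsilon Y_u^2.\tag{8}$$
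The last step uses $\sum_\ell y_\ell^2\le\min(Z_u,Y_u^2)$.

Hölder's inequality, applied to $\xi^3=(\xi/X)\cdot X\cdot\xi^2$, gives $y_\ell^3\le p_uY_u\,\mathsf E_v\xi_{v\ell}^2$. Consequently,
$$\sum_\ell y_\ell^2\le\Big(Y_u\sum_\ell y_\ell^3\Big)^{1/2}\le Y_u\sqrt{p_uZ_u}\le\epsilon Z_u+\frac{p_u}{4\epsilon}Y_u^2 .$$
Using both inequalities in (8),
$$Y_u^2\le F_u+\frac{p_u}{4\epsilon}Y_u^2\le\Big(1+\frac{p_u}{4\epsilon^2}\Big)F_u.$$
Cauchy–Schwarz now yields $(\mathsf E_uY_u)^2\le(1+\epsilon)\,\mathsf E_uF_u$, which implies the NO condition. ∎

Each set meets fewer than $K^2$ others. We can therefore fix a coloring $\chi:[m]\to[K^2]$ that gives intersecting sets different colors.

**Lemma C.2.** *Take an instance with $J_0$ clients, and mark its quantities by $^\circ$. Add clients with zero features until there are $J$, and put $t=J_0/J$. For $\alpha>1/J$,*
$$\frac t{\lambda+t}\,\mathrm{OPT}_1^\circ\le\mathrm{OPT}_\alpha\le\frac t\lambda\,\mathrm{OPT}_1^\circ,\qquad\frac t\lambda\le\frac{J_0}{\alpha J-1}.$$

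*Proof.* We have $G_\alpha/t=2Tr\{W^TA^\circ W\}-\lambda Q_1^\circ-(1-\lambda)t\|R_0^\circ\|^2$ and $0\le\|R_0^\circ\|^2\le Q_1^\circ$. Multiplying the quartic term by a constant divides the optimum by that constant. The last inequality follows from the definition of $\lambda$. ∎

It thus suffices to prove parts (a) and (b) for $\alpha=1$, and then take $\alpha J\ge1+J_0/\epsilon$. In both reductions $A_j=\Sigma_j$, so
$$G_1=H-\mathsf E_j\|R_j-I\|^2\le H.$$

### C.2 The Reduction

Assume $\epsilon\le1/(2H+1)$. Let $W$ consist of $H\times H$ blocks $W_1,\dots,W_m$. Create one client for each $\omega\in\Omega$ and each tuple $(o_1,\dots,o_{K^2})$ of $H\times H$ signed permutations. This client has $A_j=\Sigma_j=B^TB$, where
$$BW=\sum_{a:\,\omega\in S_a}o_{\chi(a)}W_a .$$
The instance has polynomial size because $H$ and $K$ are constants.

In the YES case, put $W_a=I$ on the partition and $W_a=0$ elsewhere. Every $R_j$ equals $I$, so $\mathrm{OPT}_1=H$.

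In the NO case, take any $W$, and put $P_a=W_a^TW_a$ and $x_a=Tr\,P_a/H$. Fix $\omega$, and let sums run over the sets containing it. These sets have distinct colors, so sign symmetry makes the cross terms of different pairs uncorrelated. By (4),
$$\mathsf E_o\|R_j\|^2=\Big(1+\frac1H\Big)\Big\|\sum_aP_a\Big\|^2-\frac1H\sum_a\|P_a\|^2+H\sum_{a\ne b}x_ax_b .$$
Now $\|\sum_aP_a\|^2\ge H(\sum_ax_a)^2$ and $\|P_a\|\le Hx_a$. Therefore
$$\mathsf E_o\|R_j\|^2\ge(2H+1)\sum_{a\ne b}x_ax_b+\sum_ax_a^2 .$$
Averaging over $\omega$ and applying Lemma C.1 gives $Q_1\ge(2H+1)(1-\epsilon)y(x)^2$. Also $Tr\{W^TAW\}=Hy(x)$. Hence
$$G_1(W)\le2Hy(x)-(2H+1)(1-\epsilon)y(x)^2\le\frac{\rho_HH}{1-\epsilon}.\qquad∎$$

## D. Proof of Theorem 6.4(b) and (c)

Take the set system of Lemma C.1 with $\epsilon\le1/6$, and let $k=\lceil6K^4/\epsilon\rceil$. Norms of linear maps on matrices are operator norms with respect to the Frobenius norm.

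### D.1 Orienting All Blocks with a Constant Amount of Randomness

We use two published facts.

- **Linnik's theorem.** The least prime congruent to $-1$ modulo $N$ is at most $N^{\mathcal O(1)}$.
- **Selberg's theorem** (see Lubotzky, 1994, Sec. 4.4). The Cayley graphs of $SL_2(\mathbb F_p)$ with generators $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$ have a spectral gap bounded below uniformly in $p$.

Let $2^e$ be the least power of two above $\max(m,k)$. Find a polynomially bounded prime $p$ such that $s2^e$ divides $D=p+1$. Repeating the nonconstant rows of a Sylvester–Hadamard matrix gives $D\times D$ diagonal sign matrices $Z_1,\dots,Z_m$ with
$$Tr\,Z_a=0,\qquad Tr\{Z_aZ_b\}=D\delta_{ab}.$$

The group $SL_2(\mathbb F_p)$ acts 2-transitively on the $D$ points of the projective line. The matrices invariant under conjugation are therefore spanned by $I$ and $\mathbf 1\mathbf 1^T$. Let $\Pi_2$ be the orthogonal projection onto this span.

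Let $u$ be the permutation matrix of a uniform word of length $\mathcal O(\log k)$ in the four generators and the identity. By Selberg's theorem, the length can be chosen independently of $p$ so that $\Phi(N)=\mathsf E\,uNu^T$ is within $1/k$ of $\Pi_2$.

For each color $c$, independently draw two copies $u_c,u_c'$ of $u$ and a $k\times k$ signed permutation $o_c$. Define the orthogonal matrices
$$U_a=\big(u_{\chi(a)}Z_au'_{\chi(a)}\big)\otimes o_{\chi(a)}.$$
The number $J_0$ of equally likely outcomes depends only on $\epsilon$.

**Lemma D.1.** *Let $\Pi(N)=\frac{Tr\,N}{Dk}I$. If $\chi(a)=\chi(b)$, then the map $\Psi_{ab}(N)=\mathsf E\,U_aNU_b^T$ is within $3/k$ of $\delta_{ab}\Pi$.*

*Proof.* The map is a tensor product. By (3), its second factor is the orthogonal projection onto scalar matrices. Its first factor, $N\mapsto\Phi(Z_a\Phi(N)Z_b)$, is within $2/k$ of $N\mapsto\Pi_2(Z_a\Pi_2(N)Z_b)$. This last map sends
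$$I\mapsto\delta_{ab}I,\qquad\mathbf 1\mathbf 1^T-I\mapsto-\frac{\delta_{ab}}{D-1}(\mathbf 1\mathbf 1^T-I),$$
and vanishes on the orthogonal complement of these two matrices. Finally, $D-1\ge k$. ∎

### D.2 The Reduction

Let $H=|\Omega|(D/s)k$, and identify $\mathbb R^H$ with $\mathbb R^{\Omega\times[D/s]}\otimes\mathbb R^k$. Let $\iota_a:\mathbb R^D\otimes\mathbb R^k\to\mathbb R^H$ send the first factor onto the coordinates $S_a\times[D/s]$ and act as the identity on the second. Then $Dk=H\mu(S_a)$. The matrix $\Gamma_{ab}=\iota_a^T\iota_b$ is a contraction with $\|\Gamma_{ab}\|^2=H\mu(S_a\cap S_b)$.

Create one client for each of the $J_0$ outcomes, with
$$A_j=\Sigma_j=B^TB,\qquad B=[\,\iota_1U_1\ \cdots\ \iota_mU_m\,].$$

In the YES case, put $W_a=\iota_a^T$ on the partition and $W_a=0$ elsewhere. Then $BW$ is orthogonal for every client, so $\mathrm{OPT}_1=H$.

In the NO case, take any $W$. Let $M=WW^T$ have blocks $M_{ab}$, and put $x_a=Tr\,M_{aa}/(Dk)$. Write $\Sigma_j=I+\Delta$. The only nonzero blocks of $\Delta$ are $\Delta_{ab}=U_a^T\Gamma_{ab}U_b$, for $a\ne b$ with $S_a\cap S_b\ne\emptyset$. By sign symmetry, $\mathsf E\Delta=0$. Hence $A=\Sigma_0=I$ and
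$$Q_1=\|M\|^2+\sum_{(a,b),(a',b')}\mathsf E\big\langle M_{aa'},\,\Delta_{ab}M_{bb'}\Delta_{a'b'}^T\big\rangle,\tag{9}$$
where $(a,b)$ and $(a',b')$ range over such ordered pairs. There are three kinds of terms.

1. **Different pairs of colors.** If $\{\chi(a),\chi(b)\}\ne\{\chi(a'),\chi(b')\}$, some $o_c$ occurs exactly once, and the term vanishes.

2. **Crossed colors.** Suppose $\chi(a)=\chi(b')$ and $\chi(b)=\chi(a')$. Put $o=o_{\chi(a)}^To_{\chi(b)}$. The map $N\mapsto\mathsf E\,\Delta_{ab}N\Delta_{a'b'}^T$ is the tensor product of a contraction with $N\mapsto\mathsf E\,oNo=N^T/k$. The term has absolute value at most $\frac1k\|M_{aa'}\|\|M_{bb'}\|$.

3. **Parallel colors.** Suppose $\chi(a)=\chi(a')$ and $\chi(b)=\chi(b')$. By independence of the two colors, the term equals
$$\big\langle\Psi_{aa'}(M_{aa'}),\ \Gamma_{ab}\Psi_{bb'}(M_{bb'})\Gamma_{a'b'}^T\big\rangle.$$
By Lemma D.1, this is within $\frac6k\|M_{aa'}\|\|M_{bb'}\|$ of $\delta_{aa'}\delta_{bb'}\,H\mu(S_a\cap S_b)x_ax_b$.

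Each set meets fewer than $K^2$ others, so AM–GM gives $\sum\|M_{aa'}\|\|M_{bb'}\|\le K^4\|M\|^2$. By the choice of $k$, (9) yields
$$Q_1\ge(1-\epsilon)\|M\|^2+H\,\mathrm{off}(x).$$

We have $Tr\,M=Hy(x)$. Since $M$ has rank at most $H$, it follows that $\|M\|^2\ge Hy(x)^2$. Its diagonal blocks also give $\|M\|^2\ge H\,\mathrm{dg}(x)$. Use the first bound with weight $1-2\epsilon$ and the second with weight $\epsilon$. Lemma C.1 then gives
$$Q_1\ge(2-3\epsilon)Hy(x)^2,\qquad G_1(W)=2Hy(x)-Q_1\le\frac H{2-3\epsilon}.$$
As $J_0$ is constant, Lemma C.2 completes the proof of part (b).

For part (c), take $\epsilon=1/6$ and any $J\ge J_0$. Let $G_1^\circ$ be the objective of the instance above, and add $J-J_0$ clients with $A_j=\Sigma_j=I$. By (1),
$$H-G_\alpha=\|R_0-I\|^2+\frac\lambda J\sum_{j=1}^{J_0}\|R_j-R_0\|^2\ge\frac{\lambda J_0}J\,(H-G_1^\circ).$$
Thus $\mathrm{OPT}_\alpha=H$ in the YES case, while $\mathrm{OPT}_\alpha\le\big(1-\frac{\lambda J_0}{3J}\big)H$ in the NO case. ∎
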